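# A COVARIANCE PROOF OF THE CHEN–SHAO THEOREM ON RATIOS OF NORMALIZING CONSTANTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen and Shao (1997a) determined the best forms of importance sampling, bridge sampling and ratio importance sampling for two densities of unequal dimension. Their proof combines three imported error formulas, two optimizations at a fixed weight density, and a convexity argument for the weight. We obtain all three optima from one covariance identity and the fact that a variance is nonnegative. As in the original, the draws are independent and the optimal choices must satisfy the support conditions of their methods. The lower bounds need no moment assumptions and are attained as asymptotic variances. They are also attained as limits of scaled mean-square errors. For bridge sampling and ratio importance sampling this last statement needs an inverse moment condition, which follows from the original assumptions and cannot be removed.

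*Key words and phrases:* Bayes factor, bridge sampling, covariance identity, importance sampling, mean-square error, ratio importance sampling.

## 1. Introduction

Suppose that one Bayesian model has parameter $\theta\in R^k$ and that a second has an additional parameter $\psi\in R^d$. Write the two posterior densities as

$$\pi_1(\theta)=\frac{p_1(\theta)}{c_1},\qquad \pi_2(\theta,\psi)=\frac{p_2(\theta,\psi)}{c_2},$$

where $p_i$ is likelihood times prior. The Bayes factor is then $r=c_1/c_2$. The general problem is to estimate $r$ by simulation for any two densities of this form.

For densities on a common space, Bennett (1976) and Meng and Wong (1996) found the best bridge function. Chen and Shao (1997b) found the best sampling density for ratio importance sampling, a method going back to Torrie and Valleau (1977). Chen and Shao (1997a), henceforth CS, handled unequal dimensions by multiplying $\pi_1$ by a weight density $w(\psi|\theta)$. Their main result, Theorem 3.2, optimizes each of three methods over all its free choices, including $w$.

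The proof in CS starts from three error formulas taken from earlier papers. With $w$ fixed, it uses the Cauchy–Schwarz inequality once for the bridge function and once for the sampling density. It then applies Jensen's inequality to $w$, with a different pair of auxiliary functions for each method and a modification for unequal supports. Last, it substitutes the proposed optimizers. The Jensen step expresses the decrease of a divergence under marginalization (Ali and Silvey (1966)); see Wang, Jones and Meng (2022) and Xing (2022) for the divergence that governs bridge sampling. Rephrasing the proof in those terms leaves the other steps in place.

Our proof keeps the final substitution and replaces all the optimizations by one identity. The linearized error of each estimator has covariance $\int t(\pi_1-\pi_{21})\,d\theta$ with the sum of $t(\theta)$ over the draws, where $\pi_{21}$ is the $\theta$-marginal of $\pi_2$. None of the free choices appears in this expression. At the proposed optimum the linearized error is itself such a sum, up to a constant, and optimality follows.

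Recognizing a minimum variance estimator through its covariances is a classical idea (Rao (1945); Lehmann and Scheffé (1950)). In equal dimensions, the efficiency of the optimal bridge estimator has also been explained through models with an unknown base measure (Gill, Vardi and Wellner (1988); Kong et al. (2003); Tan (2004)). In that setting Micaletto (2026) writes the leading error of the optimal estimator as a pooled sum, and tilts the base measure to obtain a minimax bound up to constants. Lemma 12(c) of that paper is essentially our identity at the optimal bridge. Our contribution is to use the identity at every choice of weight, bridge function and sampling density. The proof uses only textbook probability.

Section 2 puts the three estimators in a common form. Section 3 proves the theorem and compares its hypotheses with those of CS. Section 4 concludes.

## 2. Monte Carlo Estimators

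Let $w(\psi|\theta)$ be a conditional density and put $\pi_1^*=\pi_1w$. For every $w$, the $\theta$-marginal of $\pi_1^*$ is $\pi_1$. Let $\pi_{21}(\theta)=\int\pi_2(\theta,\psi)\,d\psi$. Denote by $\Omega_1,\Omega_2,\Theta_1,\Theta_2$ the sets on which $\pi_1,\pi_{21},\pi_1^*,\pi_2$ are positive. We write $x=(\theta,\psi)$, ignore null sets, and take all draws to be independent.

**Importance Sampling (IS).** Choose $w$ with $\Theta_1\subset\Theta_2$, draw $x_1,\dots,x_n$ from $\pi_2$, and set

$$\hat r_{IS}=\frac1n\sum_{i=1}^n\frac{p_1w}{p_2}(x_i).$$

**Bridge Sampling (BS).** Choose $w$ and a function $\alpha$, zero outside $\Theta_1\cap\Theta_2$, for which $K=\int\alpha\pi_1^*\pi_2\,dx$ is finite and nonzero. Draw $x_{11},\dots,x_{1n_1}$ from $\pi_1^*$ and $x_{21},\dots,x_{2n_2}$ from $\pi_2$, where $n=n_1+n_2$ and $n_i/n\to s_i>0$. Set

$$\hat r_{BS}=\frac{n_2^{-1}\sum_{i=1}^{n_2}(\alpha p_1w)(x_{2i})}{n_1^{-1}\sum_{i=1}^{n_1}(\alpha p_2)(x_{1i})}.$$

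**Ratio Importance Sampling (RIS).** Choose $w$ and a density $\pi$ that is positive on $\Theta_1\cup\Theta_2$. Draw $x_1,\dots,x_n$ from $\pi$, and set

$$\hat r_{RIS}=\frac{\sum_{i=1}^n(p_1w/\pi)(x_i)}{\sum_{i=1}^n(p_2/\pi)(x_i)}.$$

We call a permitted choice of $w$, $(w,\alpha)$ or $(w,\pi)$ a *design*. Since IS is RIS with $\pi=\pi_2$, formulas for RIS also cover IS.

For every design, $\hat r/r=A_n/B_n$, where $A_n$ and $B_n$ are averages of independent copies of random variables $a$ and $b$ with

$$Ea=Eb=1. \tag{2.1}$$

For RIS, take $X=(\theta,\psi)\sim\pi$ and define

$$a=\frac{\pi_1^*}{\pi}(X),\qquad b=\frac{\pi_2}{\pi}(X),\qquad U=a-b. \tag{2.2}$$

For BS, take independent $X_1=(\theta_1,\psi_1)\sim\pi_1^*$ and $X_2=(\theta_2,\psi_2)\sim\pi_2$, and define

$$a=\frac{(\alpha\pi_1^*)(X_2)}{K},\qquad b=\frac{(\alpha\pi_2)(X_1)}{K},\qquad U=\frac a{\sqrt{s_2}}-\frac b{\sqrt{s_1}}. \tag{2.3}$$

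In both cases put $\sigma^2=\operatorname{Var}(U)\in[0,\infty]$.

## 3. Global Optimal Monte Carlo Methods

The error criteria of CS are

$$RE^2(\hat r)=\frac{E(\hat r-r)^2}{r^2},\qquad ARE^2(\hat r)=\lim_{n\to\infty}nRE^2(\hat r).$$

A zero denominator in $\hat r$ counts as an infinite error. Our first lemma relates these criteria to $\sigma^2$ by standard arguments. It takes the place of the three lemmas that CS quote without proof. The bound (3.1) is the argument of Hoyt and Owen (2023, Proposition 5).

**Lemma 3.1.** *Fix a design and let $Z_n=\sqrt n(\hat r-r)/r$.*

(i) *If $\sigma^2<\infty$, then $Z_n\xrightarrow{\mathcal D}N(0,\sigma^2)$ and $\liminf nRE^2(\hat r)\ge\sigma^2$.*

(ii) *If $U$ is bounded, $b>0$, and $Eb^{-\delta}<\infty$ for some $\delta>0$, then $ARE^2(\hat r)=\sigma^2$.*

(iii) *If $\sigma^2=\infty$, then $ARE^2(\hat r)=\infty$.*

**Proof.** We have $nRE^2(\hat r)=EZ_n^2$ and $Z_n=W_n/B_n$, where $W_n=\sqrt n(A_n-B_n)$ and $B_n\to1$ in probability.

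(i) The central limit theorem, applied to each sample, gives $W_n\xrightarrow{\mathcal D}N(0,\sigma^2)$. Now use Slutsky's theorem and Fatou's lemma.

(ii) Here $W_n$ is a sum of $n$ independent centered terms that are uniformly $O(n^{-1/2})$, so $EW_n^4=O(1)$. Let $N$ be the number of terms in $B_n$. For $N\ge12/\delta$, the arithmetic–geometric mean inequality and Lyapunov's inequality give

$$EB_n^{-12}\le(Eb^{-12/N})^N\le(Eb^{-\delta})^{12/\delta}. \tag{3.1}$$

Since $|Z_n|^3\le W_n^4+B_n^{-12}$, the variables $Z_n^2$ are uniformly integrable from some $n$ on. Hence $EZ_n^2\to\sigma^2$ by (i).

(iii) This case is needed only for designs that CS exclude. One sample contributes to $W_n$ a term $\sqrt n\,M^{-1}\sum_{j\le M}\xi_j$, where the $\xi_j$ are i.i.d. with infinite variance and $M/n$ has a positive limit. For $u\ne0$, Fatou's lemma gives

$$|Ee^{iuW_n}|^2\le\exp\Big[-M\,E\Big\{1-\cos\frac{u\sqrt n(\xi_1-\xi_2)}{M}\Big\}\Big]\longrightarrow0.$$

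Averaging $Ee^{iuW_n}$ over a standard normal $u$ yields $Ee^{-W_n^2/2}\to0$. Thus $|W_n|$, and with it $|Z_n|$, tends to infinity in probability. ∎

The next lemma is the key step. Given a function $t$ of $\theta$ alone, put

$$T=t(\theta)\ \text{ for IS and RIS},\qquad T=\sqrt{s_1}\,t(\theta_1)+\sqrt{s_2}\,t(\theta_2)\ \text{ for BS}.$$

Write $\Delta=\pi_1-\pi_{21}$.

**Lemma 3.2.** *For every design, if $U$ and $T$ have finite variances, then*

$$\operatorname{Cov}(U,T)=\int t\Delta\,d\theta. \tag{3.2}$$

**Proof.** For IS and RIS, $EU=0$ and $E(UT)=\int t(\pi_1^*-\pi_2)\,dx$. Integrating out $\psi$ gives (3.2). For BS, independence and (2.1) give

$$\operatorname{Cov}(U,T)=\Big[E\{a\,t(\theta_2)\}-\int t\pi_{21}\,d\theta\Big]-\Big[E\{b\,t(\theta_1)\}-\int t\pi_1\,d\theta\Big].$$

Both expectations equal $K^{-1}\int t\alpha\pi_1^*\pi_2\,dx$, so they cancel. ∎

We can now state the theorem of CS. Let

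$$m=s_1\pi_1+s_2\pi_{21},\qquad H=\int_{\Omega_1\cap\Omega_2}\frac{\pi_1\pi_{21}}m\,d\theta,\qquad D=\int|\pi_1-\pi_{21}|\,d\theta.$$

Let $w_{opt}(\psi|\theta)=\pi_2(\psi|\theta)$ for $\theta\in\Omega_1\cap\Omega_2$, and let $w_{opt}$ be any conditional density for other $\theta$. Put

$$\alpha_{opt}=\frac{c}{s_1\pi_1w_{opt}+s_2\pi_2}\ \text{ on }\Theta_1\cap\Theta_2\quad(c\ne0),\qquad \pi_{opt}\propto|\pi_1w_{opt}-\pi_2|.$$

These choices are designs in the sense of Section 2 exactly under the following *support conditions*:

- for IS, $\Omega_1\subset\Omega_2$;
- for BS, $H>0$;
- for RIS, $\pi_1\ne\pi_{21}$ almost everywhere on $\Omega_1\cup\Omega_2$.

**Theorem 3.1.** *Consider one of the three methods, assume its support condition, and let $V$ be the corresponding value among*

$$V_{IS}=\int_{\Omega_1}\frac{\pi_1^2}{\pi_{21}}\,d\theta-1,\qquad V_{BS}=\frac{H^{-1}-1}{s_1s_2},\qquad V_{RIS}=D^2.$$

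(a) *Every design has $\sigma^2\ge V$. Equality holds at $w_{opt}$, $(w_{opt},\alpha_{opt})$ and $(w_{opt},\pi_{opt})$, respectively.*

(b) *Every design has $\liminf nRE^2(\hat r)\ge V$. The optimal design in* (a) *has $ARE^2(\hat r)=V$, provided, for BS and RIS, that it satisfies*

$$Eb^{-\delta}<\infty\quad\text{for some }\delta>0. \tag{3.3}$$

**Proof.** The values of $w$ outside $\Omega_1$ play no role, so we may take $w_{opt}=\pi_2(\psi|\theta)$ on all of $\Omega_2$. At the proposed optimum,

$$\pi_1^*=\pi_1w_{opt},\qquad\pi_2=\pi_{21}w_{opt},\qquad K=cH,\qquad\pi_{opt}=|\Delta|w_{opt}/D.$$

Hence $w_{opt}$ cancels from (2.2) and (2.3). Using $\pi_1=m+s_2\Delta$ and $\pi_{21}=m-s_1\Delta$, we find

$$\begin{array}{lll}
\text{IS:}& a-b=t(\theta), & t=\Delta/\pi_{21};\\[3pt]
\text{BS:}& a=H^{-1}+s_2t(\theta_2),\quad b=H^{-1}-s_1t(\theta_1),\qquad & t=\Delta/(Hm);\\[3pt]
\text{RIS:}& a-b=t(\theta), & t=D\operatorname{sgn}\Delta,
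\end{array}$$

with $t=0$ outside $\Omega_1\cup\Omega_2$. In each row $U-T$ is constant. Also $\int t\Delta\,d\theta=V$. This is immediate for IS and RIS. For BS it follows from (2.1), which reads

$$s_1\int t\pi_1\,d\theta=H^{-1}-1=-s_2\int t\pi_{21}\,d\theta.$$

Suppose that $V<\infty$. Then $T$ has finite variance, because $ET^2=V$ for IS and $t$ is bounded for BS and RIS. By Lemma 3.2, the proposed optimum has

$$\sigma^2=\operatorname{Var}(T)=\operatorname{Cov}(U,T)=V.$$

Now keep this $t$ and take any design with $\sigma^2<\infty$. We still have $\operatorname{Var}(T)\le V$: for IS and BS the law of $T$ does not depend on the design, and for RIS $|T|\le D$. By Lemma 3.2 we still have $\operatorname{Cov}(U,T)=V$. Therefore

$$0\le\operatorname{Var}(U-T)=\sigma^2-2V+\operatorname{Var}(T)\le\sigma^2-V. \tag{3.4}$$

The case $V=\infty$ arises only for IS. There every design has $E(U|\theta)=T$ with $ET^2=\infty$, so $\sigma^2=\infty$. This proves (a).

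For IS, $B_n=1$ and $nRE^2(\hat r)=\sigma^2$ exactly, so (b) follows from (a). For BS and RIS, (b) follows from (a) and Lemma 3.1, since $U$ is bounded at the optimum. ∎

The following remarks concern the hypotheses and are not used in the proof.

**Remark 3.1.** Theorem 3.1 contains Theorem 3.2 of CS, which rests on the assumptions of their Lemmas 3.1–3.3. Those assumptions give (3.3) with $\delta=2$. For BS, they include $E_{\pi_1^*}(p_2\alpha)^{-2}<\infty$, which is $Eb^{-2}<\infty$. For RIS, they include $E_\pi(p_1w/p_2)^2<\infty$, which is $E(a/b)^2<\infty$, and at the optimum $D/b=|a/b-1|$. We place no moment assumption on competing designs.

**Remark 3.2.** If (3.3) fails, the optimal BS or RIS estimator has infinite mean-square error for every $n$. To see this, consider the event that all $N$ terms of $B_n$ are at most $\varepsilon$. For BS, $A_n$ is independent of this event and $EA_n^2\ge1$. For RIS with $\varepsilon<D$, the event forces $A_n\ge D$, because $a\ge0$ and $|a-b|=D$. In both cases there is a $C>0$ such that, for small $\varepsilon$,

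$$E(\hat r/r)^2\ge C\varepsilon^{-2}P(b\le\varepsilon)^N.$$

A finite left side thus implies $P(b\le\varepsilon)=O(\varepsilon^{2/N})$, and hence (3.3) with $\delta=1/N$.

In particular, if $\Omega_1\setminus\Omega_2$ has positive measure, then $P(b=0)>0$. The formulas of CS must then be read as variances of the limiting normal laws. Part (a) and Lemma 3.1(i) prove them in that sense.

**Remark 3.3.** If $\pi_1=\pi_{21}>0$ on a set of positive measure, then $\pi_{opt}$ is not a permitted sampling density, here or in CS. Nevertheless $D^2$ remains the infimum of $\sigma^2$ for RIS. Inequality (3.4) holds unchanged. For $D>0$, the design with $w_{opt}$ and $\pi=(1-\varepsilon)\pi_{opt}+\varepsilon\pi_2$ has $\sigma^2\le D^2/(1-\varepsilon)$. For $D=0$, the design $(w_{opt},\pi_2)$ has $\sigma^2=0$.

## 4. Conclusions

The three optimality statements of CS follow from the identity (3.2) and the single inequality (3.4). The weight is optimized together with the bridge function or sampling density. There is therefore no optimization at fixed $w$, no choice of convex or concave auxiliary functions, and no separate treatment of unequal supports. The identity also explains why only $\pi_1$ and $\pi_{21}$ occur in the optimal errors: the covariance with a function of $\theta$ involves only these two marginals.

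The argument concerns independent draws and the ideal optimal designs. It does not address Markov chain draws or the algorithms with which CS approximate those designs.
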